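# Turnkey upper bounds for risk-averse multi-stage stochastic programs with quasi-concave price risk

Claude

*Autonomous unpublished manuscript*

**Abstract** We study statistical upper bounds for stochastic dual dynamic programming (SDDP) under a nested mean-CVaR risk measure. Suppose that only the objective coefficients are random, and that the noise is stage-wise independent, continuous and quasi-concave; for example, normal. We prove that the expected cost of a forward pass that samples from the tail of its own subproblem values bounds the optimal value from above, whatever the cuts. No knowledge of the true tail is required, and the gap obeys the same identity as in the risk-neutral case. With bounded second moments of the stage costs, the number of subproblems needed for a given accuracy per stage is linear in the horizon and independent of the dimension. Quasi-concavity on convex sets is also necessary, if the bound is to hold for all models and risk levels. Under growth conditions, a correction term that vanishes at the optimum extends the bound to costs that are concave in the noise. For asset allocation with nondegenerate log-normal returns and proportional fees of any size, we obtain a bound that converges under exact cuts. For bounded volatility, it can be estimated with effort polynomial in the numbers of assets and stages. The results do not cover random right-hand sides or finite scenario trees.

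**Keywords** Multi-stage stochastic programming · Stochastic dual dynamic programming · Risk-averse optimization · Brunn–Minkowski inequality

**Mathematics Subject Classification** 90C15 · 90C39 · 52A40

## 1 Introduction

We consider multi-stage stochastic programs whose objective nests a combination of expectation and conditional value at risk (CVaR), and we ask when SDDP [11] can certify its own progress. In a risk-neutral model the average cost of the forward paths estimates an upper bound. That estimate needs no input from the modeler, its effort is linear in the number of stages, and its gap closes as cuts accumulate. Obtaining all three properties under nested CVaR has been a persistent difficulty [12,17].

Earlier work follows four lines. First, inner approximation [13] and dual SDDP [4] give deterministic bounds, at a cost that rises quickly with the dimension of the state. Second, conditional sampling [17] gives a statistical bound with effort exponential in the horizon. The single-path recursion of Guigues et al. [6] avoids that growth, but rests on Jensen's inequality, which can be strict at every stage. Third, Kozmík and Morton [8] sharpen a single-path estimator by means of an *approximation function*. The modeler must supply this function and prove that it identifies the tail of the unknown recourse function, or a set containing that tail. Fourth, Liu and Shapiro [10] and Dias Garcia et al. [5] sample forward paths with risk-adjusted probabilities taken from the current approximation. This is simple and performs well. However, as [5] points out, an inaccurate approximation gives the wrong probabilities, and the resulting estimate can be too low.

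Our purpose is to show that, for a broad class of models with price risk, the wrong probabilities still give a valid bound. We prove the following.

1. Let only the objective coefficients be random, with stage-wise independent noise that has a density and a finite mean and is quasi-concave. If descendants are ranked by their current subproblem values, the risk-adjusted forward pass gives an upper bound for *every* set of cuts (Theorem 1). Its gap is the expected sum of the Bellman residuals along the path. The sample-size and iteration bounds have the same form as in the risk-neutral case (Propositions 1 and 2).
2. Among distributions with a density and a finite mean, validity for all such models and risk levels is equivalent to quasi-concavity on convex sets (Theorem 2).
3. If the total cost is concave in quasi-concave noise then, under growth conditions, any policy and any approximation function give a valid bound after a correction. The correction vanishes at the optimum (Theorem 3).
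4. For asset allocation with log-normal returns and proportional fees, the application studied in [8], we obtain a convergent bound that uses only the cuts (Theorem 4, Propositions 3 and 4).

The sampling scheme in the first result is a variant of those in [5,10]; what is new is its validity. The tool is the Brunn–Minkowski property of Prékopa and Borell [2,14], long used to prove convexity of chance constraints. Here it makes the risk-averse Bellman operator concave as a function of the cost-to-go. The forward pass evaluates a tangent of that operator, and a tangent of a concave map lies above it.

Our bounds concern the continuous distribution rather than a sampled tree. They certify the optimal value and the first-stage decision, and we do not claim that they bound the nested risk of the entire cut policy. We report no computational experiments.

Section 2 states the model and Sect. 3 describes the forward pass. Section 4 proves a one-stage inequality, which Sect. 5 applies to SDDP. Section 6 treats general concave costs, Sect. 7 treats asset allocation, and Sect. 8 concludes.

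## 2 Multi-stage risk-averse model

Let $\xi_2,\dots,\xi_T$ be independent random vectors with distributions $P_t$. For an integrable loss $Y$, let $q_Y(p)=\sup\{a:\mathbf P(Y\ge a)\ge p\}$. Then [15]

$$\mathrm{CVaR}_\alpha[Y]=\frac1\alpha\int_0^\alpha q_Y(p)\,dp=\min_u\Big(u+\frac1\alpha\mathbf E[Y-u]_+\Big),\tag{1}$$

and for $\alpha<1$ the minimum is attained at $u=q_Y(\alpha)$. Stage $t$ uses

$$\rho_t[Y]=(1-\lambda_t)\mathbf E[Y]+\lambda_t\mathrm{CVaR}_{\alpha_t}[Y],\qquad \lambda_t\in[0,1],\quad\alpha_t\in(0,1).$$

We put $\alpha_0=\min_t\alpha_t$.

We also need *spectral* risk measures [1], $\rho[Y]=\int_0^1\varphi(p)q_Y(p)\,dp$, where $\varphi$ is a bounded nonincreasing probability density. These are mixtures of the measures $\mathrm{CVaR}_\alpha$, $\alpha\in(0,1]$. The measure $\rho_t$ is spectral, with $\varphi_t\le1/\alpha_0$. The *risk weight* of a function $h$ of $\xi\sim P$ is

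$$\zeta_h(z)=\int_0^1\varphi\big(P(h>h(z))+r\,P(h=h(z))\big)\,dr.$$

For $\mathrm{CVaR}_\alpha$ it is almost surely $1/\alpha$ where $h>q_h(\alpha)$ and zero where $h<q_h(\alpha)$. We use the standard facts [18]

$$\mathbf E[\zeta_h]=1,\qquad \mathbf E[\zeta_hh]=\rho[h],\qquad \mathbf E[\zeta_hY]\le\rho[Y].\tag{2}$$

In the *price model* the constraints are deterministic and the cost vector is $c_t(\xi_t)=\bar c_t+C_t\xi_t$. Let $X_1$ be a nonempty polytope, and let $X_t(x)=\{x'\ge0:A_tx'=b_t-B_tx\}$. We assume that $X_t(x)$ is nonempty for every reachable $x$, and that the set $\mathcal X_t$ of reachable stage $t$ decisions is bounded. With $\mathcal Q_{T+1}=0$, let

$$Q_t(x,\xi)=\min_{x'\in X_t(x)}c_t(\xi)^\top x'+\mathcal Q_{t+1}(x'),\qquad \mathcal Q_t(x)=\rho_t[Q_t(x,\xi_t)].$$

The optimal value is $z^*=\min_{x_1\in X_1}c_1^\top x_1+\mathcal Q_2(x_1)$.

**Assumption 1** Each $P=P_t$ has a density and a finite mean, and is *quasi-concave*:

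$$P\big((1-s)A+sB\big)\ge\min\{P(A),P(B)\}\tag{3}$$

for all Borel sets $A,B$ and all $s\in(0,1)$.

Inequality (3) holds on $\mathbb R^k$ whenever the density raised to the power $-1/k$ is convex [2]. This includes every log-concave density and the multivariate Student distributions.

## 3 SDDP with risk-adjusted sampling

SDDP replaces $\mathcal Q_t$ by a maximum $m_t$ of finitely many affine cuts, with $m_{T+1}=0$. The stage $t$ subproblem is

$$h_t(x,\xi)=\min_{x'\in X_t(x)}c_t(\xi)^\top x'+m_{t+1}(x').\tag{4}$$

We fix Borel solutions $x_t(x,\xi)$ and call them the *cut policy*. The first-stage subproblem has solution $x_1$ and value $\underline z=c_1^\top x_1+m_2(x_1)$. If the cuts are *valid*, meaning $m_t\le\mathcal Q_t$, then $\underline z\le z^*$. Our upper bounds do not require valid cuts, so the cuts may have been trained on a sampled tree.

Given $x_{t-1}$, the *risk-adjusted forward pass* draws $\xi_t$ with density $\zeta_{h_t(x_{t-1},\cdot)}$ relative to $P_t$, and moves to $x_t(x_{t-1},\xi_t)$. Write $\widehat{\mathbf E}$ for expectation under this process, and define

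$$W_t(x)=\widehat{\mathbf E}\Big[\sum_{s=t}^Tc_s(\xi_s)^\top x_s\,\Big|\,x_{t-1}=x\Big],\qquad U=c_1^\top x_1+W_2(x_1),$$

with $W_{T+1}=0$. No likelihood ratios are applied. The Bellman residual is

$$r_t(x)=\rho_t[h_t(x,\xi_t)]-m_t(x).$$

By (2) and backward induction, $U$ is *at most* the nested risk of the cut policy. There is thus no evident reason for $U\ge z^*$. Two examples with $T=3$, a trivial first stage and $\rho_2=\mathrm{CVaR}_{1/2}$ show that this inequality fails outside our setting.

**Example 1** Let $\xi_2$ equal $-1$ or $2$ with equal probability. We choose $x\in[-1,1]$ at cost $\xi_2x$, and the third stage costs $-x$. With the valid cut $m_3=-1$ we have $h_2=-|\xi_2|-1$. The forward pass selects $\xi_2=-1$ and $x=1$. Hence $U=-2$, whereas $z^*=-1$.

**Example 2** Let $\xi_2$ be uniform on $[-1,1]$, but let it enter through the constraint $x=\xi_2$. The second stage costs $x$ and the third costs $4[-x]_+$. With $m_3=0$ the forward pass selects $\xi_2>0$. Hence $U=1/2$, whereas the outcomes $\xi_2<0$ show that $z^*\ge3/2$.

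## 4 A one-stage inequality

Call a function $h$ *tame* for $P$ if it is Lipschitz on each ball $\{|z|\le r\}$, with a nondecreasing constant $\Lambda(r)$ such that $\mathbf E[(1+|\xi|)\Lambda(2|\xi|+1)]<\infty$. Lipschitz functions are tame under Assumption 1. If $P$ has all exponential moments, $\Lambda$ may grow exponentially. A tame function is differentiable almost everywhere, and its gradient vanishes almost everywhere on each level set.

The next lemma bounds the risk of one function by sampling the tail of another. It follows from (3) in the way that Minkowski's first inequality follows from the Brunn–Minkowski inequality [16].

**Lemma 1** *Let $P$ satisfy Assumption 1, let $\rho$ be spectral, let $h$ be tame, and let $v,w$ be real-valued, Borel and integrable. Suppose that for $P$-almost every $z$,*

$$v(y)\le w(z)+\nabla h(z)^\top(y-z)\quad\text{for all }y.\tag{5}$$

*Then $\rho[v]\le\mathbf E[\zeta_hw]$. If $h$ and $v$ are concave, (3) is needed only for convex sets.*

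*Proof* Both sides of the conclusion are linear in $\varphi$, so we may take $\rho=\mathrm{CVaR}_\alpha$. For $\alpha=1$, set $y=z$ in (5). Let $\alpha<1$ and $u=q_h(\alpha)$.

We first deal with ties. If $P(h=u)=0$, put $c=0$. Otherwise $\nabla h=0$ almost everywhere on $\{h=u\}$, so (5) gives $w\ge\sup v$ almost surely there. Lower $w$ to $\sup v$ on this set, which preserves (5) and does not increase $\mathbf E[\zeta_hw]$, and put $c=\sup v-u$. In both cases

$$w-h-c=0\quad\text{almost surely on }\{h=u\}.\tag{6}$$

Let $B=\{|y|\le r\}$, with $r$ so large that $\delta=1-P(B)<1-\alpha$. By (5), $v$ is bounded above on $B$. For $0<s\le1/(2+r)$ define the lower semicontinuous function

$$\ell_s(z)=\sup_{y\in B}\Big\{(1-s)\,h\Big(z+\frac{s}{1-s}(z-y)\Big)+s\,v(y)\Big\}.$$

Tameness shows that $\ell_s$ is integrable and that

$$\frac{\ell_s(z)-h(z)}s\le(|z|+r)\Lambda(2|z|+1)-h(z)+\sup_Bv,\tag{7}$$

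where the right-hand side is integrable.

For $p\le\alpha$, the sets $A_p=\{h\ge q_h(p)\}$ and $B_p=B\cap\{v\ge q_v(p+\delta)\}$ have probability at least $p$. They are convex if $h$ and $v$ are concave. On $(1-s)A_p+sB_p$ we have $\ell_s\ge(1-s)q_h(p)+s\,q_v(p+\delta)$. By (3), $q_{\ell_s}(p)$ obeys the same lower bound. Put $v_\delta=\alpha^{-1}\int_0^\alpha q_v(p+\delta)\,dp$. Integrating over $p$ and using (1) gives

$$(1-s)\rho[h]+s\,v_\delta\le\rho[\ell_s]\le u+sc+\alpha^{-1}\mathbf E[\ell_s-u-sc]_+.$$

Subtract $\rho[h]=u+\alpha^{-1}\mathbf E[h-u]_+$ and divide by $s$:

$$v_\delta-\rho[h]\le c+\frac1\alpha\,\mathbf E\,\frac{[\ell_s-u-sc]_+-[h-u]_+}{s}.\tag{8}$$

Let $h$ be differentiable at $z$ and let (5) hold there. Since $B$ is bounded, as $s\downarrow0$,

$$\ell_s(z)=(1-s)h(z)+s\sup_{y\in B}\{v(y)-\nabla h(z)^\top(y-z)\}+o(s)\le h(z)+s\,(w(z)-h(z))+o(s).$$

The upper limit of the integrand in (8) is therefore at most $w-h-c$ on $\{h>u\}$. It is almost surely zero elsewhere, by (6). The bound (7) lets us apply Fatou's lemma to upper limits. Using (6) and (2), we obtain

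$$v_\delta-\rho[h]\le c+\mathbf E[\zeta_h(w-h-c)]=\mathbf E[\zeta_hw]-\rho[h].$$

Finally, $v_\delta\to\rho[v]$ as $r\to\infty$. □

## 5 Upper bound estimation

In the price model, the gradient of the subproblem value with respect to the noise is determined by the decision taken. The same vector is the slope of that decision's true cost, however poor the cuts are. This is what (5) requires.

**Theorem 1** *Consider the price model under Assumption 1, with any spectral risk measures $\rho_t$ and any cuts. For every $t\ge2$ and $x\in\mathcal X_{t-1}$,*

$$\rho_t\Big[\inf_{x'\in X_t(x)}c_t(\xi_t)^\top x'+W_{t+1}(x')\Big]\le W_t(x).\tag{9}$$

*Consequently*

$$z^*\le c_1^\top x_1+\mathcal Q_2(x_1)\le U=\underline z+\sum_{t=2}^T\widehat{\mathbf E}[r_t(x_{t-1})].\tag{10}$$

*Proof* The functions $W_t$ are bounded and Borel. Fix $t$ and $x$, and abbreviate $h(z)=h_t(x,z)$ and $x(z)=x_t(x,z)$. The function $h$ is concave and Lipschitz, with supergradient $C_t^\top x(z)$ at $z$. Thus $\nabla h(z)=C_t^\top x(z)$ almost everywhere.

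Let $v(y)$ be the infimum in (9) when $\xi_t=y$. It too is concave and Lipschitz. Put $w(z)=c_t(z)^\top x(z)+W_{t+1}(x(z))$. Since $x(z)$ is feasible at every price,

$$v(y)\le c_t(y)^\top x(z)+W_{t+1}(x(z))=w(z)+\nabla h(z)^\top(y-z).$$

Lemma 1 gives $\rho_t[v]\le\mathbf E[\zeta_hw]=W_t(x)$, which is (9). Monotonicity of $\rho_t$ and backward induction give $\mathcal Q_t\le W_t$, and hence the inequalities in (10). By (2),

$$r_t(x)=\widehat{\mathbf E}\big[c_t(\xi_t)^\top x_t+m_{t+1}(x_t)\mid x_{t-1}=x\big]-m_t(x).$$

Taking expectations and summing over $t$ gives the equality. □

Thus $U$ lies between $z^*$ and the nested risk of the cut policy. It is at least as tight as any bound obtained by bounding that policy's risk. With valid cuts, $x_1$ is within $U-\underline z$ of optimal, and $U=z^*$ as soon as the residuals vanish almost surely along the forward pass.

Inequality (9) also identifies a policy that achieves the bound. Start with $x_1$, and at each later stage minimize $c_t(\xi_t)^\top x'+W_{t+1}(x')$ to within $\eta$. By induction, the nested risk of this policy is at most $U+(T-1)\eta$. We do not claim that these minimizations are easy.

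The distributional hypothesis is the right one, in the following sense.

**Theorem 2** *Let $P$ be a distribution on $\mathbb R^k$ with a density and a finite mean. The following are equivalent.*

*(i) Inequality (3) holds for all convex Borel sets.*

*(ii) The inequality $z^*\le U$ holds for every price model with $P_t=P$, all $\lambda_t$ and $\alpha_t$, and all valid cuts.*

*Proof* The proof of Theorem 1 applies Lemma 1 to concave functions, so (i) implies (ii).

Suppose that (i) fails. Choose convex $A,B$ and $s,\alpha\in(0,1)$ with $P((1-s)A+sB)<\alpha<\min\{P(A),P(B)\}$. Convex sets have null boundaries, so there are polytopes $K_0\subseteq A$ and $K_1\subseteq B$ of probability at least $\alpha$. The polytope $K=(1-s)K_0+sK_1$ has $P(K)<\alpha$. Put

$$\psi_i(x)=\max_{y\in K_i}(-y^\top x),\qquad \psi(x)=(1-s)\psi_0(x)+s\psi_1(x)=\max_{y\in K}(-y^\top x).$$

For $i=0,1$, form a three-stage model with a trivial first stage and $\rho_2=\mathrm{CVaR}_\alpha$. The second stage chooses $x\in[-1,1]^k$ at cost $\xi_2^\top x$. The third is a deterministic linear program with value $\psi_i(x)$. By the minimax theorem $Q_2=-\mathrm{dist}_1(\xi_2,K_i)$, where $\mathrm{dist}_1$ is the $\ell_1$ distance. Both models therefore have $z^*=0$.

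For a large constant $c$, the cuts $m_3=\psi-c$ are valid in both models and produce the same forward pass. The two bounds satisfy

$$(1-s)U_0+sU_1=\widehat{\mathbf E}[\xi_2^\top x_2+\psi(x_2)]=\mathrm{CVaR}_\alpha[-\mathrm{dist}_1(\xi_2,K)]<0.$$

One of them violates (ii). □

Sampling exactly from the risk weight requires a quantile of $h_t$. The following procedure avoids this.

**Algorithm 1** Upper bound estimator

1. Start from $x_1$. For $t=2,\dots,T$:
   - Draw $N$ new independent observations from $P_t$, and solve (4) for each at $x_{t-1}$.
   - Sort them by decreasing optimal value, breaking ties at random.
   - Select the $j$th with probability $\gamma_j=\int_{(j-1)/N}^{j/N}\varphi_t(p)\,dp$, and take its solution as $x_t$.
2. Repeat step 1 independently $M$ times. Let $\bar U$ be the average total cost of the $M$ paths.

**Proposition 1** *Consider the price model with mean-CVaR risk measures under Assumption 1. Suppose that $\mathbf E\max_{x\in\mathcal X_t}(c_t(\xi_t)^\top x)^2\le b^2$ for $t\ge2$. For any cuts, with probability at least $1-\delta$,*

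$$z^*\le c_1^\top x_1+\mathcal Q_2(x_1)\le\bar U+Tb\Big(\frac1{2\alpha_0\sqrt N}+\frac1{\sqrt{\alpha_0\delta M}}\Big).\tag{11}$$

*Moreover, $\mathrm{Var}\,\bar U\le T^2b^2/(\alpha_0M)$, and $\mathbf E\bar U-\underline z$ is at most the expected sum of the residuals $r_t(x_{t-1})$ along a path of Algorithm 1.*

*Proof* Attach to each observation $z$ the level $P_t(h_t>h_t(z))+rP_t(h_t=h_t(z))$, where $r$ is an independent uniform tie-breaker and we suppress $x_{t-1}$. The levels are uniform on $(0,1)$, and step 1 sorts them in increasing order. Hence the density of the selected observation is exactly the risk weight of $h_t$ for

$$\varphi_t^N(p)=N\sum_{j=1}^N\gamma_j\binom{N-1}{j-1}p^{j-1}(1-p)^{N-j}.$$

This density is nonincreasing, because $\gamma_j$ is, and it is at most $1/\alpha_0$. The corresponding spectral measure $\rho_t^N[Y]$ is the expected empirical mean-CVaR of $N$ copies of $Y$. We claim that

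$$0\le\rho_t[Y]-\rho_t^N[Y]\le\frac{\sqrt{\mathrm{Var}\,Y}}{2\alpha_t\sqrt N}.\tag{12}$$

The first inequality follows from (1). For the second, write $\alpha=\alpha_t$, and define levels for $Y$ in the same way. The number $N'$ of observations with level at most $\alpha$ is binomial. These observations have conditional mean $a=\mathrm{CVaR}_\alpha[Y]$. The others have conditional mean $a'\le a$, and $\alpha(1-\alpha)(a-a')^2\le\mathrm{Var}\,Y$.

Empirical CVaR is the largest weighted average with weights at most $1/(\alpha N)$. Give weight $1/\max\{N',\alpha N\}$ to each of the first $N'$ observations, and divide the remaining weight equally among the others. These weights are admissible, so the expected empirical CVaR is at least

$$a-(a-a')\,\mathbf E\Big[1-\frac{N'}{\alpha N}\Big]_+\ge a-(a-a')\frac{\sqrt{\alpha(1-\alpha)}}{2\alpha\sqrt N}.$$

This proves (12).

The value $Q_t(x,\xi_t)$ differs from the constant $\min_{X_t(x)}\mathcal Q_{t+1}$ by at most $\max_{x'\in\mathcal X_t}|c_t(\xi_t)^\top x'|$, so its variance is at most $b^2$. By (12) and induction, replacing every $\rho_t$ by $\rho_t^N$ lowers $\mathcal Q_2$ by at most $Tb/(2\alpha_0\sqrt N)$. Theorem 1 applies to the model with measures $\rho_t^N$, for which $U=\mathbf E\bar U$.

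Each sampled stage cost has second moment at most $b^2/\alpha_0$. This gives the variance bound, and Chebyshev's inequality gives (11). The last assertion follows from (10) and $\rho_t^N\le\rho_t$. □

The error term in (11) is at most $\varepsilon Tb$ when $N\ge(\alpha_0\varepsilon)^{-2}$ and $M\ge4/(\alpha_0\delta\varepsilon^2)$. Neither number depends on the horizon or on any dimension, and the estimator solves $(T-1)NM$ subproblems.

Philpott and de Matos [12] choose the number of iterations from a risk-neutral run, and Kozmík and Morton [8] ask whether this is justified. For price models, (10) gives an answer at the level of worst-case bounds, because the risk-neutral covering argument of Leclère [9] now applies. We include its short proof. Superscripts denote iterations.

**Proposition 2** *Under the hypotheses of Proposition 1, generate trial points by step 1 of Algorithm 1. Suppose that the states $B_tx$ lie in a ball of radius $R$ in $\mathbb R^d$. Suppose also that $m_t^k$ is an $L$-Lipschitz function of the state, that $m_t^k\le m_t^{k+1}\le m_t^1+D$, and that the backward pass ensures*

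$$m_t^{k+1}(x_{t-1}^k)\ge\rho_t[h_t^k(x_{t-1}^k,\xi_t)]-\eta.$$

*Then for all $\varepsilon>0$ and $I\ge1$,*

$$\frac1I\sum_{k=1}^I\mathbf E[\bar U^k-\underline z^k]\le T\Big(\eta+2L\varepsilon+\frac{D(1+2R/\varepsilon)^d}{I}\Big).$$

*Proof* Take an $\varepsilon$-net of the stage $t$ states with at most $(1+2R/\varepsilon)^d$ points. The residual $r_t^k(x_{t-1}^k)$ is at most $\eta+2L\varepsilon$ plus the sum of $m_t^{k+1}-m_t^k$ over the net. These increments telescope in $k$. Sum over $t$ and apply the last assertion of Proposition 1. □

## 6 Costs that are concave in the noise

We now allow the noise to affect later costs. Decisions $a_t$ belong to nonempty sets that depend on earlier decisions but not on the noise. The total cost is $F(a,\xi)$, where $\xi=(\xi_2,\dots,\xi_T)$. A subscript $[t]$ denotes the history through stage $t$. Put $V_T=F$ and

$$V_{t-1}(a_{[t-1]},y_{[t-1]})=\rho_t\Big[\inf_{a_t}V_t(a_{[t]},y_{[t-1]},\xi_t)\Big],\qquad z^*=\inf_{a_1}V_1(a_1).\tag{13}$$

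**Assumption 2** For every feasible $a$, the function $F(a,\cdot)$ is concave and $|F(a,\xi)|\le ce^{c|\xi|}$, with a common constant $c$. Each $\xi_t$ has all exponential moments.

With bounded decisions and normal noise, this covers autoregressive prices and sales at prices that follow a geometric random walk. Convexity in $a$ is not required, so decisions may be integer.

Fix a policy $a_t(z_{[t]})$ and a supergradient $\nabla F$ with respect to the noise, such that $F(a(z),z)$ and $\nabla F(a(z),z)$ are Borel. Fix also Borel approximation functions $h_t(z_{[t]})$ that are locally Lipschitz in $z_t$, with constants growing at most exponentially in $|z_{[t]}|$. We assume no relation between $h_t$ and the recourse function.

Let $\widehat{\mathbf E}$ refer to sampling each $\xi_t$ with the risk weight of $h_t(\xi_{[t-1]},\cdot)$. Let $\widehat{\mathbf E}_t$ refer to this process started from $\xi_{[t]}=z_{[t]}$. For any norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$, define

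$$d_t=\widehat{\mathbf E}_t[\nabla_tF]-\nabla_th_t,\qquad R_t^2=\rho_t\big[\|\xi_t-\mathbf E\xi_t\|^2\big].$$

Here $\nabla_t$ is the block corresponding to $\xi_t$, and $F$ and $\nabla F$ are evaluated along the policy.

**Theorem 3** *Under Assumptions 1 and 2, for spectral $\rho_t$ and every such policy and approximation functions,*

$$z^*\le V_1(a_1)\le\widehat{\mathbf E}[F]+2\sum_{t=2}^TR_t\big(\widehat{\mathbf E}\|d_t\|_*^2\big)^{1/2}.\tag{14}$$

*If the policy attains the infima in (13) along every noise history, and $h_t(z_{[t]})=V_t(a_{[t]}(z),z_{[t]})$, then the right-hand side equals $z^*$.*

*Proof* If $v(y,\xi)$ is jointly concave, applying (3) to its upper level sets in $\xi$ shows that each quantile of $v(y,\cdot)$ is concave in $y$. By induction, every $V_t$ is concave in the noise and has at most exponential growth. The growth conditions make all expectations below finite.

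Fix numbers $\tau_s>0$. We show by backward induction that, for all $y$ and $z$,

$$V_t(a_{[t]}(z),y_{[t]})\le\widehat{\mathbf E}_t\Big[F+\sum_{s\le t}\nabla_sF^\top(y_s-z_s)+\sum_{s>t}\Big(\frac{\|d_s\|_*^2}{\tau_s}+\tau_sR_s^2\Big)\Big].\tag{15}$$

For $t=T$ this is concavity of $F$. Assume (15) at $t$, fix $y_{[t-1]}$ and $z_{[t-1]}$, and put $v(y_t)=\inf_{a_t}V_t(a_{[t-1]}(z),a_t,y_{[t]})$. Then

$$v(y_t)\le w(z_t)+(\nabla_th_t+d_t)^\top(y_t-z_t),$$

where $w$ collects the terms of (15) that do not involve $y_t$. With $\psi(y)=\tfrac12\tau_t\|y-\mathbf E\xi_t\|^2$, we have

$$d_t^\top(y_t-z_t)\le\|d_t\|_*^2/\tau_t+\psi(y_t)+\psi(z_t).$$

Apply Lemma 1 to $v-\psi$ and $w+\|d_t\|_*^2/\tau_t+\psi$. Subadditivity and (2) give

$$\rho_t[v]\le\rho_t[v-\psi]+\rho_t[\psi]\le\widehat{\mathbf E}_{t-1}\big[w+\|d_t\|_*^2/\tau_t\big]+\tau_tR_t^2.$$

This is (15) at $t-1$. Taking $t=1$ and optimizing over the $\tau_s$ proves (14).

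For the optimal choice, $h_t$ is concave in $z_t$ with exponential growth, so it is admissible. Moreover $h_{t-1}=\rho_t[h_t]=\widehat{\mathbf E}_{t-1}[h_t]$, whence $h_t=\widehat{\mathbf E}_t[F]$ and $\widehat{\mathbf E}[F]=z^*$. Suppose that, for each $s>t$, $d_s=0$ for every $z_{[s-1]}$ and almost every $z_s$. In (15), set $y_{[t-1]}=z_{[t-1]}$ and let $\tau_s\downarrow0$. This shows that $\widehat{\mathbf E}_t[\nabla_tF]$ is a supergradient of $h_t(z_{[t-1]},\cdot)$ at $z_t$. Hence $d_t=0$ for almost every $z_t$, and induction completes the proof. □

The correction in (14) takes the place of the tail-classification hypothesis in [8], and it can be estimated. For the Euclidean norm, continue a sampled path twice, independently, from stage $t$. The inner product of the two values of $\nabla_tF-\nabla_th_t$ has mean $\widehat{\mathbf E}|d_t|^2$.

## 7 Asset allocation with transaction costs

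There are $n$ assets with gross returns $e^{\xi_t}$, where the $\xi_t\sim N(\mu_t,\Sigma_t)$ are independent and $\Sigma_t\succ0$. Exponentials of vectors and the product $\circ$ are componentwise. With fee $f_t\in[0,1)$, holdings $y\ge0$ can be traded for any point of

$$\mathcal K_t(y)=\{x\ge0:\mathbf 1^\top x+f_t\|x-y\|_1\le\mathbf 1^\top y\}.$$

We change signs and maximize risk-adjusted wealth, summed over stages. With mean-CVaR measures $\rho_t$ and $G_T=0$, let

$$J_t(y)=\max_{x\in\mathcal K_t(y)}\mathbf 1^\top x+G_t(x),\qquad G_t(x)=-\rho_{t+1}\big[-J_{t+1}(e^{\xi_{t+1}}\circ x)\big].$$

These functions are concave, nondecreasing and positively homogeneous. The optimal value is $J^*=J_1(y_1)$ for given holdings $y_1\ne0$, and an upper bound on cost is now a lower bound on $J^*$.

With $f_1=0$ and $\mathbf 1^\top y_1=1$, this is essentially the model of [8]. We charge the fee on the amount traded, whereas the formula in [8] uses $x_t-x_{t-1}$.

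If trades are specified as fractions of holdings, wealth is a positive combination of exponentials of the noise. Such functions are log-convex, a fact familiar from Kingman [7], so Theorem 3 applies. We give a more specific argument. It controls relative error, and its correction involves only one stage at a time and is of the order of the fee.

Put $\theta_t=(1-f_t)/(1+f_t)$ and $\kappa_t=\log(1/\theta_t)$, and let $\mathbf e_i$ be the unit vectors. We need two facts about trading.

First, trades compose. If $y'\in\mathcal K_t(y)$, then $\mathcal K_t(y')\subseteq\mathcal K_t(y)$ by the triangle inequality.

Second, $\mathcal K_t(y)$ consists of the vectors $\Phi y$, where $\Phi$ is a *trade matrix*: its $i$th column lies in

$$\mathcal K_t(\mathbf e_i)=\Big\{v\ge0:v_i+\theta_t^{-1}\sum_{j\ne i}v_j\le1\Big\}.$$

Such vectors are feasible because the graph of $\mathcal K_t$ is a convex cone. Conversely, let $x\in\mathcal K_t(y)$ have sales $s=[y-x]_+$ and purchases $b=[x-y]_+$, so that $\mathbf 1^\top b\le\theta_t\mathbf 1^\top s$. Take column $i$ to be $(1-s_i/y_i)\mathbf e_i+(s_i/y_i)\,b/\mathbf 1^\top s$ if $s_i>0$, and $\mathbf e_i$ otherwise.

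SDDP replaces $G_t$ by $\hat G_t(x)=\min_j(\beta_t^j)^\top x$, with finitely many cuts $\beta_t^j\ge0$ and $\hat G_T=0$. Let $\hat J_t(y)$ be the resulting subproblem value. At $y\ne0$, linear programming duality gives a solution $x\ne0$ and a convex combination $\bar\beta$ of the cuts, the *active cut*. They satisfy $\hat G_t(x)=\bar\beta^\top x$, and $x$ maximizes $(\mathbf 1+\bar\beta)^\top x'$ over $\mathcal K_t(y)$. Choose these in a Borel way, and set

$$\pi_{t,i}(y)=\max\Big\{1+\bar\beta_i,\ \theta_t\max_j(1+\bar\beta_j)\Big\},\qquad \omega_t(y)=\frac{y\circ\pi_t(y)}{\hat J_t(y)}.$$

The description by trade matrices shows that

$$\hat J_t(y')\le\pi_t(y)^\top y'\ \text{ for all }y'\ge0,\quad\text{with equality at }y'=y.\tag{16}$$

It also shows that if $x=\Phi y$ for a trade matrix $\Phi$, then $y\circ\Phi^\top(\mathbf 1+\bar\beta)=y\circ\pi_t(y)$.

For $t<T$, let $Y(z)=\hat J_{t+1}(e^z\circ x)$, and let $\zeta$ be the risk weight of $-Y$. The *new cut* at $x$ is

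$$\hat\beta=\mathbf E\big[\zeta\,e^{\xi_{t+1}}\circ\pi_{t+1}(e^{\xi_{t+1}}\circ x)\big],$$

and its value there is $g=\hat\beta^\top x=\mathbf E[\zeta Y]$. We compare it with the active cut through

$$\eta_t=\log\frac{(\mathbf 1+\bar\beta)^\top x}{(\mathbf 1+\hat\beta)^\top x},\qquad \nu(\beta)=\frac{x\circ(\mathbf 1+\beta)}{(\mathbf 1+\beta)^\top x},\qquad \Delta_t=[\eta_t]_++\kappa_t\|\nu(\bar\beta)-\nu(\hat\beta)\|_1.$$

The forward pass now draws $\xi_{t+1}$ with density $\zeta Y/g$ relative to $P_{t+1}$, and moves to $y_{t+1}=e^{\xi_{t+1}}\circ x$. Let $\Gamma_t(y)$ be the expectation of $\sum_{s=t}^{T-1}\Delta_s$ along this pass, started from $y_t=y$. Put $\Gamma=\Gamma_1(y_1)$.

**Theorem 4** *In this model, for any number of assets, any fees $f_t\in[0,1)$ and any nonnegative cuts,*

$$J^*\ge\mathbf 1^\top x_1+G_1(x_1)\ge e^{-\Gamma}\hat J_1(y_1).$$

*Proof* We prove by backward induction that

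$$J_t(e^a\circ y)\ge\hat J_t(y)\exp\big(\omega_t(y)^\top a-\Gamma_t(y)\big)\quad\text{for all }y\ne0,\ a\in\mathbb R^n.\tag{17}$$

At $t=T$ we have $J_T(y)=\hat J_T(y)=\mathbf 1^\top y$, and (17) is Jensen's inequality. Assume (17) at $t+1$. Fix $y$ at stage $t$, with $x,\bar\beta,\hat\beta,Y,\zeta,g$ as above. Put $H=(\mathbf 1+\hat\beta)^\top x$ and $\Gamma^+=\Gamma_t(y)-\Delta_t\ge0$.

*Step 1: the risk measure.* Write $\omega(z)$ and $\Gamma(z)$ for $\omega_{t+1}$ and $\Gamma_{t+1}$ at $e^z\circ x$. By (16), $\nabla Y=Y\omega$ almost everywhere. Let $b\in\mathbb R^n$ and $c\in\mathbb R$. The induction hypothesis and the inequality $e^r\ge e^c(1-c+r)$ give, for all $z'$,

$$J_{t+1}(e^{z'+b}\circ x)\ge e^cY(z)\big[1-c+\omega(z)^\top b-\Gamma(z)\big]+e^c\nabla Y(z)^\top(z'-z).$$

Change signs and apply Lemma 1 with $h=-e^cY$, which is tame and has risk weight $\zeta$. Since $\mathbf E[\zeta Y\omega]=x\circ\hat\beta$ and $\mathbf E[\zeta Y\,\Gamma(\xi_{t+1})]=g\Gamma^+$, we obtain

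$$G_t(e^b\circ x)\ge e^cg\big[1-c+(x\circ\hat\beta)^\top b/g-\Gamma^+\big].$$

Choose $c=(x\circ\hat\beta)^\top b/g-\Gamma^+$, so that the right-hand side is $ge^c$. Add $\sum_ix_ie^{b_i}$, and apply Jensen's inequality with weights $x_i/H$ and $g/H$:

$$\mathbf 1^\top(e^b\circ x)+G_t(e^b\circ x)\ge H\exp\big(\nu(\hat\beta)^\top b-\Gamma^+\big).\tag{18}$$

*Step 2: trading.* Write $x=\Phi y$ with a trade matrix $\Phi$. Let $S_{ji}=\Phi_{ji}y_i/x_j$ if $x_j>0$, and $S_{ji}=0$ otherwise. The nonzero rows of $S$ sum to one, so $\Phi(e^a\circ y)\ge e^{Sa}\circ x$. Monotonicity and (18) give

$$J_t(e^a\circ y)\ge H\exp(\hat\omega^\top a-\Gamma^+)\quad\text{for all }a,\tag{19}$$

where $\hat\omega=S^\top\nu(\hat\beta)$. By the observation following (16), $\bar\omega:=\omega_t(y)$ equals $S^\top\nu(\bar\beta)$. Both are probability vectors supported on $\mathcal I=\{i:y_i>0\}$, and

$$\|\bar\omega-\hat\omega\|_1\le\|\nu(\bar\beta)-\nu(\hat\beta)\|_1.$$

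*Step 3: replacing $\hat\omega$ by $\bar\omega$.* Fix $a$. Let $\pi^*$ be a supergradient at $y'=e^a\circ y$ of the restriction of $J_t$ to $\mathbb R_+^{\mathcal I}$. By homogeneity, $J_t(y'')\le\pi^{*\top}y''$ on this face, with equality at $y'$. In particular, $\pi_i^*\ge J_t(\mathbf e_i)\ge1$.

For distinct $i,j\in\mathcal I$ and small $\tau>0$, the holdings $y'+\tau\mathbf e_i-\theta_t\tau\mathbf e_j$ can be traded for $y'$. Because trades compose, their value is at least $J_t(y')$. Hence $\pi_i^*\ge\theta_t\pi_j^*$. The vector $\pi_t(y)$ satisfies the same inequalities. Therefore the numbers

$$\ell_i=\log\frac{\pi_i^*y_i}{\bar\omega_i}=\log\frac{\pi_i^*}{\pi_{t,i}(y)}+\log\hat J_t(y),\qquad i\in\mathcal I,$$

lie in an interval of length $2\kappa_t$. Set $\ell_i=0$ outside $\mathcal I$. Then $|(\bar\omega-\hat\omega)^\top\ell|\le\kappa_t\|\bar\omega-\hat\omega\|_1$.

We have $J_t(e^{-\ell}\circ y)\le\sum_i\bar\omega_i=1$, so (19), applied at $-\ell$, yields $\hat\omega^\top\ell\ge\log H-\Gamma^+$. Consequently

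$$\log J_t(y')=\log\sum_i\bar\omega_ie^{a_i+\ell_i}\ge\bar\omega^\top(a+\ell)\ge\bar\omega^\top a+\log H-\Gamma^+-\kappa_t\|\bar\omega-\hat\omega\|_1.$$

Since $\log H=\log\hat J_t(y)-\eta_t$, this proves (17). The theorem follows from (18) with $t=1$ and $b=0$. □

We next show that the bound closes. Let

$$\tilde G_t(x)=-\rho_{t+1}\big[-\hat J_{t+1}(e^{\xi_{t+1}}\circ x)\big].$$

By (2) and (16), the new cut at $x$ majorizes $\tilde G_t$ and agrees with it at $x$. Start SDDP with the cuts $b_t\mathbf 1$, where $b_T=0$ and $b_t=(1+b_{t+1})\max_i\mathbf Ee^{\xi_{t+1,i}}$. Then $\hat G_t\ge\tilde G_t$ initially, and appending new cuts preserves this inequality. By induction it implies $J^*\le\hat J_1(y_1)$.

Let $\sigma^2$ be the largest diagonal entry, and $\sigma_0^2$ the smallest eigenvalue, among the $\Sigma_t$. Put

$$\chi=e^{3\sigma^2/2}/\alpha_0,\qquad K=1+n\chi/(\alpha_0\sigma_0^2).$$

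We will use the estimate

$$(\mathbf EY^2)^{1/2}\le\chi g.\tag{20}$$

To see this, note that monotonicity and homogeneity make $\log Y$ 1-Lipschitz in the maximum norm. It is thus a $\sigma$-Lipschitz function of a standard normal vector. Gaussian concentration [3, Theorem 5.5] gives $\mathbf EY^r\le\exp(r\,\mathbf E\log Y+r^2\sigma^2/2)$ for all real $r$. Take $r=2$ and $r=-1$, and use $g\ge1/\mathbf E[\zeta/Y]\ge\alpha_0/\mathbf E[1/Y]$.

Note also that the distribution of $Y$ has no atoms, since $Y>0$ and $Y(z+r\mathbf 1)=e^rY(z)$.

**Proposition 3** *If $\hat G_t\ge\tilde G_t$, then $\eta_t\ge0$ and*

$$\Delta_t\le\eta_t+4\kappa_t\sqrt{K\eta_t}.\tag{21}$$

*Suppose that SDDP starts as above, and that each iteration samples one forward path and then appends exact new cuts along it in a backward pass. Then the iterates satisfy $e^{-\Gamma^k}\hat J_1^k(y_1)\le J^*\le\hat J_1^k(y_1)$, and $\mathbf E\Gamma^k\to0$.*

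*Proof* Drop the index $t+1$ from the noise and risk parameters. Choose $u$ with $P(Y<u)=\alpha$, and put $\Psi(r)=(1-\lambda)r+\lambda(u-[u-r]_+/\alpha)$. By (1),

$$\tilde G_t(e^a\circ x)\ge\mathbf E\Psi(Y(\xi+a)),$$

with equality at $a=0$.

Let $\vartheta=a^\top\Sigma^{-1}a\le1$. The likelihood ratio of the shift by $a$ is $1+a^\top\Sigma^{-1}(\xi-\mu)+Z$, where $\mathbf EZ=0$ and $\mathbf EZ^2=e^\vartheta-1-\vartheta\le\vartheta^2$. By Gaussian integration by parts, the linear term contributes $a^\top\mathbf E[\zeta\nabla Y]=(x\circ\hat\beta)^\top a$. Since $|\Psi(Y)-\Psi(0)|\le Y/\alpha_0$, the Cauchy–Schwarz inequality and (20) give

$$\bar\beta^\top(e^a\circ x)\ge\tilde G_t(e^a\circ x)\ge g+(x\circ\hat\beta)^\top a-\chi g\vartheta/\alpha_0.$$

At $a=0$ this shows that $\eta_t\ge0$.

Now take $a=-\tau\,\mathrm{sign}(\bar\beta-\hat\beta)$ with $0<\tau\le K^{-1/2}$. Then $\vartheta\le n\tau^2/\sigma_0^2\le1$ and $e^{a_i}\le1+a_i+\tau^2$. Put $s=\|x\circ(\bar\beta-\hat\beta)\|_1/\hat J_t(y)$. Dividing the last display by $\hat J_t(y)$ gives

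$$\tau s\le1-e^{-\eta_t}+K\tau^2.$$

Choose $\tau^2=(1-e^{-\eta_t})/K$, or let $\tau\downarrow0$ if $\eta_t=0$. Then $s\le2\sqrt{K\eta_t}$. Since $\|\nu(\bar\beta)-\nu(\hat\beta)\|_1\le2s$, we obtain (21).

The formula for $\hat\beta$ and backward induction bound all cuts uniformly in $k$. The functions $\hat G_t^k$ are therefore nonnegative, decreasing in $k$ and uniformly Lipschitz, so they converge uniformly on the unit simplex. At the trial point $x$,

$$\eta_t^k\le\frac{\hat G_t^k(x)-\tilde G_t^k(x)}{\mathbf 1^\top x}\le\frac{\hat G_t^k(x)-\hat G_t^{k+1}(x)}{\mathbf 1^\top x}\longrightarrow0.$$

By (21) and bounded convergence, $\mathbf E\Gamma^k\to0$. □

To estimate $\Gamma$, proceed as in Algorithm 1. At each stage draw $N$ observations $\xi^j$ and sort them by increasing $Y(\xi^j)$. Replace $\hat\beta$ by

$$\hat\beta^N=\sum_j\gamma_je^{\xi^j}\circ\pi_{t+1}(e^{\xi^j}\circ x),$$

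and continue from observation $j$ with probability proportional to $\gamma_jY(\xi^j)$. Let $\bar\Gamma$ be the average of the resulting sums $\sum_t\Delta_t^N$ over $M$ independent paths. Put $\bar\Delta=1+\log(1+\beta_{\max})+2\max_t\kappa_t$, where $\beta_{\max}$ is the largest entry of any stored cut.

**Proposition 4** *For any nonnegative cuts, with probability at least $1-\delta$,*

$$|\bar\Gamma-\Gamma|\le T^2\bar\Delta\,\epsilon_N+T\bar\Delta\sqrt{\frac{\log(2/\delta)}{2M}},\qquad \epsilon_N=\frac{2\chi\sqrt n}{\alpha_0N^{1/4}}.$$

*Proof* Consider one stage with risk level $\alpha$. Let $N'$ count the observations in the lower $\alpha$ tail of $Y$. Then $|N\gamma_j-\zeta(\xi^j)|\le1/\alpha$, and the average of these differences over $j$ is at most $|N'-\alpha N|/(\alpha N)$. Their expected mean square is therefore at most $\alpha^{-3/2}N^{-1/2}$.

Let $\psi$ be any function with values in $\mathbb R^n$ and $\|\psi\|_1\le1$. Replace $\gamma_j$ by $\zeta(\xi^j)/N$, and bound the difference by the Cauchy–Schwarz inequality and (20). Then bound the variance of the remaining sample mean. This gives

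$$\mathbf E\Big\|\sum_j\gamma_j\frac{Y(\xi^j)}g\psi(\xi^j)-\mathbf E\Big[\frac{\zeta Y}g\psi\Big]\Big\|_1\le\frac{\chi}{\alpha^{3/4}N^{1/4}}+\frac{\chi\sqrt n}{\alpha\sqrt N}\le\epsilon_N.\tag{22}$$

Taking $\psi(z)=\omega_{t+1}(e^z\circ x)$ shows that $r=\|x\circ(\hat\beta^N-\hat\beta)\|_1/H$ has mean at most $\epsilon_N$, where $H=(\mathbf 1+\hat\beta)^\top x$. Both $\Delta_t$ and $\Delta_t^N$ lie in $[0,\bar\Delta]$. If $r\le1/2$, they differ by at most $2(1+\kappa_t)r$. Hence $|\Delta_t^N-\Delta_t|\le2\bar\Delta r$ in all cases.

Now apply (22) to a scalar $\psi$ with $|\psi|\le1$ and to the constant one. It follows that the expectations of $\psi$ under the simulated and exact transitions differ by at most $2\epsilon_N$. Since $0\le\Gamma_{t+1}\le(T-t-1)\bar\Delta$, stage $t$ adds at most $2(T-t)\bar\Delta\epsilon_N$ to the bias. The total bias is at most $T^2\bar\Delta\epsilon_N$. Each path sum lies in $[0,T\bar\Delta]$, and Hoeffding's inequality completes the proof. □

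Thus the bound in Theorem 4 can be estimated within a factor $e^{\varepsilon}$ using a number of subproblems that is polynomial in $n$, $T$, $1/\varepsilon$, $1/\alpha_0$, $e^{\sigma^2}$, $\bar\Delta$ and $\log(1/\delta)$. This is the cost of evaluating given cuts. Proposition 3 gives no dimension-free rate for generating them.

## 8 Conclusion

For continuous, quasi-concave price risk, a statistical upper bound under nested CVaR does not require knowledge of the true tail. With stage-wise independent objective coefficients, the tail of the current subproblem values suffices, and the risk-neutral gap identity carries over. For other costs that are concave in the noise, including log-normal asset allocation with fees, an observable correction replaces the tail-classification hypothesis.

Examples 1 and 2 show that the uncorrected bound does not extend to finite trees or to random right-hand sides, so inflow risk in hydro-thermal scheduling needs other ideas. Two further questions remain within our setting. One is whether the policy described after Theorem 1 can be implemented efficiently in high dimension. The other is how far the conservative sample sizes in Propositions 1 and 4 can be reduced.
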